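# THE STRONG LAW FOR TURNBULL'S WEIGHTS IN THE PRESENCE OF PARTLY INTERVAL CENSORED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sums of a function $\varphi(X,Y)$ over the uncensored observations, weighted by Turnbull's maximum likelihood estimator. The response $Y$ is continuous, is censored independently by a bounded number of random intervals, and is observed exactly with probability $G(Y)>0$. We prove the strong law of large numbers when $E[|\varphi|^q/G^r]<\infty$ with $q>1$ and $r>\max(3-q,1/2)$. This threshold is sharp: below it, the law fails for some schemes with four inspection times. In contrast with the Kaplan–Meier case, no condition on the distribution of $|\varphi(X,Y)|$ weaker than boundedness is sufficient for all these schemes. For the moments of the response, integrability with a logarithmic factor in $|Y|$ and $1/G$ is enough. We also obtain, under kernel and regularity assumptions, the uniform strong consistency of a conditional mode estimator.

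## 1. INTRODUCTION

Let $X$ be a covariate and let $Y$ be a real response with law $F$. A censoring scheme is a random finite family $\mathcal C$ of disjoint nonempty intervals, bounded or not, which we call *blind intervals*. We observe i.i.d. copies $(X_i,A_i,\delta_i)_{1\le i\le n}$ of $(X,A,\delta)$, where

$$(A,\delta)=\begin{cases}(I,0)&\text{if } Y\in I\in\mathcal C,\\ (\{Y\},1)&\text{if } Y \text{ lies in no blind interval.}\end{cases}$$

Right censoring corresponds to $\mathcal C=\{(R,\infty)\}$ and double censoring to $\mathcal C=\{(-\infty,L),(R,\infty)\}$. The model also contains middle censoring, and partly interval censoring, in which some subjects are seen only at inspection times. We denote by $G(y)$ the probability that $y$ lies in no blind interval, and we write $G_i=G(Y_i)$.

The estimator of (Turnbull, 1976) is a probability measure $\hat P$ maximizing $\prod_iP(A_i)$. The numbers $\hat P(A_i)$ are unique, and we put

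$$W_i=\delta_i\hat P(\{Y_i\}),\qquad W_i^0=\frac{\delta_i}{nG_i},\qquad T_n(\varphi)=\sum_{i=1}^nW_i\,\varphi(X_i,Y_i).$$

Thus $W_i$ estimates the inverse probability weight $W_i^0$. Under double censoring, (Benchoulak et al.) use weights of this kind to estimate a conditional density and its mode. They state strong consistency on a compact set where $G$ is bounded below. Our aim is to answer the question that underlies this method: for which $\varphi$ does $T_n(\varphi)$ converge to $E\varphi(X,Y)$?

Under right censoring, integrability is enough (Stute and Wang, 1993; Stute, 1993). The proof uses the Kaplan–Meier product formula, which has no counterpart for general schemes. Consistency of the estimated distribution function was studied by (Chang and Yang, 1987) and (Gu and Zhang, 1993) for double censoring, and by (Huang, 1999), (Schick and Yu, 2000) and (Jammalamadaka and Mangalam, 2003) for interval and middle censoring. Such results do not control sums of unbounded functions. To our knowledge, it was not known whether the theorem of Stute and Wang extends to partly interval censored data. We show that it does not, and we find the moment threshold that replaces it.

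Our upper bounds start from the convexity and entropy method for likelihoods (van de Geer, 2000). We localize it by an iteration over truncation levels, in the manner of (De Giorgi, 1957).

## 2. HYPOTHESES AND RESULTS

We work under the following hypotheses.

$H_1$ : $F$ has no atom.

$H_2$ : $G(Y)>0$ a.s.

$H_3$ : $\mathcal C$ is independent of $(X,Y)$ and has at most $m$ members, for a fixed integer $m\ge1$.

For $a\ge1$ and $0<g\le1$, let

$$\Psi(a,g)=\min\left(\frac a{g^2},\ \frac{a^{5/2}}{g^{1/2}}\right).$$

**Theorem 1** *Assume $H_1-H_3$, put $\xi=|\varphi(X,Y)|$, and suppose that one of the following conditions holds.*

*(i) $E\big[\Psi(\xi,G(Y))\ln^4(\xi/G(Y))\,1_{\{\xi>a_0\}}\big]<\infty$ for some $a_0\ge1$.*

*(ii) $\xi\le b(|Y|)$ for a nondecreasing $b:[0,\infty)\to[1,\infty)$ with $E\big[b(|Y|)\ln^4(b(|Y|)/G(Y))\big]<\infty$.*

*Then*

$$\sum_{i=1}^n|W_i-W_i^0|\,|\varphi(X_i,Y_i)|\to0\quad\text{and}\quad T_n(\varphi)\to E\varphi(X,Y)\quad a.s.$$

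*Condition (i) holds if $\xi$ is bounded. It also holds if $E[\xi^q/G(Y)^r]<\infty$ with $q>1$ and $r>\max(3-q,1/2)$.*

The next result shows that this threshold cannot be lowered.

**Theorem 2** *Let $Y$ be uniform on $(0,1)$. Prescribe either of the following requirements on a function $\varphi\ge0$ of $Y$.*

*(i) $E[\varphi(Y)^q/G(Y)^r]<\infty$, where $q\ge1$ and $0\le r<\max(3-q,1/2)$ are given.*

*(ii) $\varphi(Y)$ has a given distribution on $[0,\infty)$ with unbounded support.*

*Then there exist a scheme satisfying $H_2-H_3$, whose blind intervals have at most four finite endpoints in all, a function $\varphi$ meeting the requirement, and nonrandom $n_k\to\infty$ such that $T_{n_k}(\varphi)\to\infty$ a.s.*

For example, the weighted mean of an exponentially distributed covariate can diverge. For $q=2$ the critical exponent is $r=1$, which corresponds to finite variance of $\sum_iW_i^0\varphi(X_i,Y_i)$. Sharpness refers to the whole class of schemes; a subclass may need less, as right censoring does. We do not decide the boundary $r=\max(3-q,1/2)$, nor whether the logarithms are necessary.

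Theorem 1 rests on the following distribution-free inequalities.

**Theorem 3** *Under $H_1-H_3$, there are $C$ and $n_0$, depending only on $m$, such that for $n\ge n_0$ the following hold with probability at least $1-n^{-2}$.*

*(a) $W_i\le C\ln^3n/(nG_i^3)$ for all $i$.*

*(b) $\sum_iG_iW_i\,1_{\{W_i>CW_i^0\ln n\}}\le Cn^{-1/2}\ln n$.*

*(c) $\sum_iG_iW_i^3\le Cn^{-1}\ln^4n$.*

*(d) $\sum_{i:Y_i\ge t}(W_i-CW_i^0\ln^4n)_+\le2P(Y\ge t)$ for all $t$.*

For the conditional mode, let $X$ be real, let $S$ and $S'$ be compact sets, and put

$$f_n(y|x)=\frac{\sum_iW_iK\big(\frac{x-X_i}{h_n}\big)H\big(\frac{y-Y_i}{g_n}\big)}{n^{-1}g_n\sum_iK\big(\frac{x-X_i}{h_n}\big)},\qquad\theta_n(x)\in\arg\max_{y\in S'}f_n(y|x).$$

We need three further assumptions.

$N_1$ : $K$ and $H$ are compactly supported Lipschitz densities.

$N_2$ : $h_n,g_n\to0$, $nh_ng_n/\ln^4n\to\infty$ and $ng_n^4/\ln n\to\infty$.

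$N_3$ : $(X,Y)$ and $X$ have continuous densities, the latter positive on $S$. For $y$ in a neighbourhood of $S'$, the function $1/G$, the density of $Y$ and the conditional density of $X$ given $Y=y$ are uniformly bounded.

**Corollary 1** *Under $H_1-H_3$ and $N_1-N_3$, $f_n(y|x)$ converges a.s. to the conditional density $f(y|x)$, uniformly on $S\times S'$. Suppose moreover that $\theta:S\to S'$ satisfies, for every $\epsilon>0$,*

$$\inf\{f(\theta(x)|x)-f(y|x):x\in S,\ y\in S',\ |y-\theta(x)|\ge\epsilon\}>0.$$

*Then $\sup_{x\in S}|\theta_n(x)-\theta(x)|\to0$ a.s.*

## 3. PROOFS OF THE CONSISTENCY RESULTS

In Sections 3.1 and 3.2, constants depend only on $m$, and $n$ is large. Put $s=\hat P+F$. Differentiating the likelihood towards a point mass gives the usual optimality conditions (Gentleman and Geyer, 1994):

$$d(t):=\sum_{i=1}^n\frac{1_{\{t\in A_i\}}}{\hat P(A_i)}\le n\ \text{ for all } t,\qquad d=n\quad\hat P\text{-a.e.}\tag{1}$$

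In particular $W_i\ge1/n$ when $\delta_i=1$.

### 3.1. A localized likelihood inequality

A *ray* is a set $(t,\infty)$ or $[t,\infty)$, with $\emptyset$ and $\mathbb R$ included. Each blind interval is the difference of two nested rays, its *edges*. Let $\mu$ be the mean counting measure of the edges; its total mass is at most $2m$.

A set *cuts* an interval $I$ if it contains some but not all points of $I$. We write $\mu[I]$ for the $\mu$-mass of the rays that cut $I$. A ray never cuts a point, and it cuts at most one member of a family of disjoint intervals.

For $\lambda\in[1/2,2]$ and a nondecreasing 1-Lipschitz function $\tau$, define a signed measure $\nu$ by

$$\nu(Q)=\tau\big(\hat P(Q)-\lambda F(Q)\big)-\tau(0)\quad\text{for all rays } Q.$$

For every interval $A$,

$$\nu(A)\text{ lies between }0\text{ and }\hat P(A)-\lambda F(A).\tag{2}$$

Hence $-\lambda F\le\nu\le\hat P$, and $\nu(\{t\})\ge0$ for all $t$.

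**Lemma 1** *With probability at least $1-n^{-2}$, the following holds simultaneously for all such $\lambda$ and $\tau$, all finite $\mathcal T\subset\mathbb R$, and all disjoint intervals $I_1,\dots,I_k$ whose union carries $\nu$:*

$$n\sum_{t\in\mathcal T}G(t)\nu(\{t\})+n\int\frac{\nu(Q)^2}{s(Q)}\,\mu(dQ)\le C_0\big\{n|\lambda-1||\nu(\mathbb R)|+\mathcal N\ln n\big\}.$$

*Here $C_0\ge1$, $0/0=0$, and $\mathcal N=|\mathcal T|+\sum_l\big(1+\sqrt{n\mu[I_l]s(I_l)}\big)$.*

**Proof.** *Step 1: bins.* Using quantiles, fix a nonrandom partition of $\mathbb R$ into at most $Cn$ intervals, possibly reduced to points, each with $F\le1/n$ and $\mu[\cdot]\le1/n$. Call them cells.

Let $L_l=1+\lfloor\sqrt{n\mu[I_l]s(I_l)}\rfloor$. Mark the points of $\mathcal T$ and the finite endpoints of each $I_l$. Mark also at most $L_l$ points whose removal divides $I_l$ into pieces of $s$-mass at most $s(I_l)/L_l$.

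The *bins* are the cells containing a marked point, together with those components of the rest of the line that lie in some $I_l$. They are disjoint, they carry $\nu$, and each is a union of consecutive cells. If $N$ is their number, then

$$N\le C\mathcal N,\qquad n\sum_{\text{bins }B}\mu[B]s(B)\le2+\sum_lL_l\le C\mathcal N.\tag{3}$$

*Step 2: a bounded score.* On the cone $\{(v,f):f\ge0,\ v\ge-f\}$ put

$$\psi(v,f)=\frac{2v}{2f+v},\qquad\omega(v,f)=\frac{v^2}{2f+v},$$

both being zero at the origin. Then $|\psi|\le2$, $\psi$ is nondecreasing in $v$, and $\omega$ is Lipschitz. Since $f\psi=v-\omega$ and $f\psi^2\le4\omega$,

$$f(\psi+\psi^2/8)\le v-\omega/2.\tag{4}$$

Let $\nu'=\nu/\lambda$, so that $-F\le\nu'\le2\hat P$. By (2), $\hat P(A)\ge\lambda F(A)+\nu(A)$ when $\nu(A)>0$, and the reverse inequality holds when $\nu(A)<0$. In all cases,

$$\nu(A)\le\psi(\nu'(A),F(A))\,\hat P(A).\tag{5}$$

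An interval $A$ cuts at most two bins. A *rounding* of $A$ is an interval $A'$, possibly empty, obtained by adding or removing each of these bins. Put

$$\bar\nu(A')=\sum_{\text{bins }B\subset A'}\frac{\lceil n\nu'(B)\rceil}n,\qquad\chi(A)=\max_{A'\ne\emptyset}\psi(\bar\nu(A'),F(A')),$$

the maximum being over the nonempty roundings. By (5), $\nu(A')\le\chi(A)\hat P(A')$ for every rounding.

Let $\pi_B=\hat P(\cdot|B)$ if $\hat P(B)>0$. Otherwise $\nu(B)\le0$, and we let $\pi_B$ be any point mass in $B$. Put $\tilde\nu=\sum_B\nu(B)\pi_B$. If each cut bin is added with probability $\pi_B(A)$ and removed otherwise, the means of $\nu(A')$ and $\hat P(A')$ are $\tilde\nu(A)$ and $\hat P(A)$. Thus $\tilde\nu(A)\le\chi(A)\hat P(A)$. Integrating (1) against $\tilde\nu$ gives

$$n\nu(\mathbb R)\le\sum_i\frac{\tilde\nu(A_i)}{\hat P(A_i)}\le\sum_i\chi(A_i).\tag{6}$$

*Step 3: a union bound.* For given $N$, the function $\chi$ belongs to a nonrandom family of at most $(Cn^3)^N\le n^{4N}$ functions bounded by 2. Use $e^u\le1+u+u^2$ for $|u|\le1$, and apply Markov's inequality to $\exp(\sum_i\chi(A_i)/8)$. Outside an event of probability at most $\sum_{N\ge1}n^{4N}n^{-7N}\le n^{-2}$, all these functions satisfy

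$$\sum_i\chi(A_i)\le nE[\chi+\chi^2/8]+56N\ln n.\tag{7}$$

Here and in the rest of this proof, expectations concern a new observation and its scheme.

*Step 4: the mean.* Fix $\mathcal C$. Call a bin *clear* if it meets no blind interval. Let $\mathcal D$ consist of the blind intervals and the clear bins. Let $e$ be the total $s$-mass of the bins cut by blind intervals, and put

$$\mathcal E=\sum_{A\in\mathcal D}\omega(\nu'(A),F(A)).$$

For a blind interval $A$, each rounding satisfies $|F(A')-F(A)|\le e$ and $|\bar\nu(A')-\nu'(A)|\le2e+N/n$. For $y$ in a clear bin $B$ we have $\chi(\{y\})=\psi(\bar\nu(B),F(B))$. For $y$ in no bin, $\chi(\{y\})=0$. The remaining values of $y$ lie in cut bins. Therefore (4) and the Lipschitz property of $\omega$ give

$$E[\chi+\chi^2/8\,|\,\mathcal C]\le\sum_{A\in\mathcal D}\nu'(A)-\frac{\mathcal E}2+C\Big(e+\frac Nn\Big).$$

The sum on the right is at most $\nu'(\mathbb R)+2e$, and $nEe\le C\mathcal N$ by (3). With (6) and (7), this yields

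$$nE[\mathcal E+e]\le C\{n|\lambda-1||\nu(\mathbb R)|+\mathcal N\ln n\}.\tag{8}$$

*Step 5: conclusion.* A cell $B$ containing $t\in\mathcal T$ is clear with probability at least $G(t)-1/n$. Since $\omega(v,f)\ge v-2f$, its term in $\mathcal E$ is then at least $\nu'(B\cap\mathcal T)-3/n$. Hence

$$\sum_{t\in\mathcal T}G(t)\nu'(\{t\})\le E\mathcal E+5|\mathcal T|/n.$$

An edge $Q$ of $\mathcal C$ cuts no member of $\mathcal D$, and $\omega(\nu'(A),F(A))\ge\nu'(A)^2/(2s(A))$. By the Cauchy–Schwarz inequality,

$$|\nu'(Q)|\le\sqrt{2s(Q)\mathcal E}+2\sqrt{s(Q)e}.$$

Square, divide by $s(Q)$, and sum over the at most $2m$ edges. The lemma now follows from (8). ∎

### 3.2. Proof of Theorem 3

We work on the event of Lemma 1 and begin with two preparations.

The points $(F(Q),\hat P(Q))$, completed by a vertical segment at each atom of $\hat P$, form a monotone curve from $(0,0)$ to $(1,1)$. Denote its current point by $(\alpha,\beta)$, and measure length along it by $\sigma=\alpha+\beta$. Put $y(\sigma)=\inf\{y:s((y,\infty))\le\sigma\}$. To an arc $[\sigma_1,\sigma_2]$ attach the open interval $I=(y(\sigma_2),y(\sigma_1))$. Then $s(I)\le\sigma_2-\sigma_1$, and every ray cutting $I$ gives a point of the arc.

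Divide the curve into arcs, and call an arc *active* if $\tau(\beta-\lambda\alpha)$ is not constant on it. The intervals attached to the active arcs, together with their endpoints, carry $\nu$. So if at most $k$ arcs are active, Lemma 1 applies with

$$\mathcal N\le|\mathcal T|+3k+\sum_{\text{active}}\sqrt{n\mu[I]s(I)}.\tag{9}$$

Next, let $j_*=\lceil2\ln\ln n\rceil$. For $b\ge1$ and nonnegative $u_j$,

$$u_0\le4mn,\quad u_{j+1}\le b(b+\sqrt{u_j})\ \ (j<j_*)\quad\Longrightarrow\quad u_{j_*}\le8b^2.\tag{10}$$

Indeed, $w_j=\max(1,u_j/(4b^2))$ satisfies $w_{j+1}\le\sqrt{w_j}$.

*Proof of (a).* Let $\delta_i=1$ and $p=W_i$. Divide the curve into arcs of length $p$, one of which is the vertical segment at $Y_i$; the two extreme arcs may be shorter. For $\lambda\in[1-G_i/(2C_0),1]$, let $\tau$ be the projection onto the range of $\beta-\lambda\alpha$ on that segment. Then $\nu(\{Y_i\})=p$ and $|\nu(\mathbb R)|\le p$.

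Fix a point on the $j$th arc from the segment, on either side. Let $(\alpha',\beta')$ be its coordinates relative to the lower end of the segment, so that $|\alpha'|+|\beta'|\ge(j-1)p$. If the arc is active, then $|\beta'-\lambda\alpha'|\le2p$, whence $|\alpha'|\ge(j-3)p/2$. For $j\ge4$ this confines $\lambda$ to an interval of length at most $8/(j-3)$.

There are at most $2n+2$ arcs. Averaging over $\lambda$, we find a value for which $k\le C\ln n/G_i$ arcs are active. By Lemma 1 and (9),

$$nG_ip/2\le C\big(k+\sqrt{nkp}\big)\ln n,$$

which gives (a).

*Proof of (b).* Take $\nu=\hat P-F$, the single interval $\mathbb R$, and $\mathcal T=\{Y_i:nG_iW_i>2C_0\ln n\}$. The term $C_0|\mathcal T|\ln n$ is absorbed by the left side of Lemma 1. What remains on the right is at most $C\sqrt n\ln n$.

*Proof of (c).* Fix $p\in(0,1]$ and let $\mathcal T=\{Y_i:W_i\ge p\}$, so that $|\mathcal T|\le1/p$. Use arcs of length $\eta=p/(8j_*+4)$, and put

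$$u_j=n\mu\{Q:|\hat P(Q)-F(Q)|>2j\eta\}.$$

Take $\lambda=1$ and $\tau(x)=\mathrm{sign}(x)(|x|-(2j+1)\eta)_+$. Throughout an active arc we have $|\beta-\alpha|>2j\eta$. The sum in (9) is therefore at most $\sqrt{2u_j}$, and

$$n\sum_{t\in\mathcal T}G(t)\nu(\{t\})+\frac{\eta^2u_{j+1}}2\le C\big(\eta^{-1}+\sqrt{u_j}\big)\ln n.$$

Thus (10) applies with $b=C\eta^{-2}\ln n$. For $j=j_*$ the truncation level is $p/4$, so $\nu(\{t\})\ge p/2$ on $\mathcal T$. The last display then gives

$$n\sum_{i:W_i\ge p}G_i\le Cp^{-3}\ln^3n.$$

Summing over dyadic $p$ between $1/(2n)$ and $1$ proves (c).

*Proof of (d).* Put $\eta=1/(18j_*+18)$ and $\lambda_j=1+9j\eta$. Use the arc $[0,1/n]$, followed by arcs of the form $[\sigma,(1+\eta)\sigma]$, the last one truncated. Their number is $k\le C\eta^{-1}\ln n$. Let

$$u_j=n\int s(Q)\,1_{\{\hat P(Q)>\lambda_{2j}F(Q)\}}\,\mu(dQ).$$

For $j\le j_*$ take $\lambda=\lambda_{2j+1}$ and $\tau(x)=x_+$, so that $\nu(\mathbb R)=0$.

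If $\beta>\lambda_{l+1}\alpha$ and $\lambda_{l+1}\le2$, then $\beta-\lambda_l\alpha\ge9\eta\sigma/4$. On any arc but the first, $\beta-\lambda_l\alpha$ varies by at most $2\eta\sigma$. Hence $\beta>\lambda_{2j}\alpha$ throughout such an arc when it is active, and the sum in (9) is at most $C+\sqrt{k\eta u_j}$. Lemma 1 gives, for every $t$,

$$nG(t)\nu(\{t\})+\eta^2u_{j+1}\le C\big(\eta^{-1}\ln n+\sqrt{u_j\ln n}\big)\ln n.$$

Apply (10) with $b=C\eta^{-2}\ln^{3/2}n$. For $j=j_*$ we obtain $nG(t)\nu(\{t\})\le C\ln^4n$. Finally, $\hat P-\nu$ is a positive measure that gives each ray $Q$ the mass $\min(\hat P(Q),\lambda F(Q))\le2F(Q)$. This proves (d). ∎

### 3.3. Proof of Theorem 1

Put $\kappa=(\ln n/n)^{1/4}$, and $\rho_i=nG_iW_i$ when $\delta_i=1$.

**Lemma 2** *Almost surely,*

$$\frac1n\sum_{\delta_i=1}(\sqrt{\rho_i}-1)^2=O(\kappa),\qquad\sum_iG_i|W_i-W_i^0|=O(\sqrt\kappa),\qquad\sum_i|W_i-W_i^0|\to0.$$

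**Proof.** Let $F^0$ be the restriction of $F$ to $\{G<\kappa\}$, plus a mass $W_i^0$ at each $Y_i$ with $G_i\ge\kappa$. Let $\mathcal I$ be the set of censored indices with $F(A_i)\ge\kappa$. Almost surely, uniformly in intervals $A$ and points $t$,

$$F^0(A)=F(A)+O(\kappa),\qquad\frac1n\sum_{i\in\mathcal I}\frac{1_{\{t\in A_i\}}}{F(A_i)}\le1-G(t)+O(\kappa).$$

Indeed, both averages are differences of monotone empirical processes with terms bounded by $1/\kappa$. Hoeffding's inequality on a grid of quantiles bounds their deviations by $O(\kappa^{-1}\sqrt{\ln n/n})=O(\kappa)$.

Set $\rho_i=\hat P(A_i)/F(A_i)$ for $i\in\mathcal I$, and $\rho_i'=F^0(A_i)/\hat P(A_i)$ for all $i$. Let $\sum^*$ run over $\mathcal I$ and the uncensored indices. Integrating the last inequality against $\hat P$, and (1) against $F^0$, gives

$$n^{-1}\sum\nolimits^*\rho_i\le1+O(\kappa),\qquad n^{-1}\sum\nolimits^*\rho_i'\le1+O(\kappa).$$

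We have $\sqrt{\rho_i\rho_i'}=1_{\{G_i\ge\kappa\}}$ for uncensored $i$, and $\sqrt{\rho_i\rho_i'}\ge1-O(\kappa)/F(A_i)$ on $\mathcal I$. The variables $\delta/G(Y)$ and $(1-\delta)/F(A)$ have means at most $1$ and $m$, so their sample means are a.s. bounded. In particular, only $O(n\kappa)$ indices are censored and outside $\mathcal I$, or uncensored with $G_i<\kappa$.

It follows that $n^{-1}\sum^*\sqrt{\rho_i\rho_i'}\ge1-O(\kappa)$, and hence

$$n^{-1}\sum\nolimits^*\big(\sqrt{\rho_i}-\sqrt{\rho_i'}\big)^2=O(\kappa).$$

For an uncensored index the summand is $(\rho_i-1)^2/\rho_i$ if $G_i\ge\kappa$, and $\rho_i$ otherwise. This gives the first assertion. The second follows from the Cauchy–Schwarz inequality and

$$|\rho-1|\le(\sqrt\rho-1)^2+2|\sqrt\rho-1|.\tag{11}$$

For the third, note that $\sum_{G_i\ge\epsilon}|W_i-W_i^0|\to0$ and $\sum_iW_i\le1$. Thus the upper limit of $\sum_i|W_i-W_i^0|$ is at most $2P(G(Y)<\epsilon)$. Let $\epsilon\to0$. ∎

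*Case (i).* Write $a_i=|\varphi(X_i,Y_i)|$. By Lemma 2, the indices with $a_i\le a_0$ or $a_i/G_i\le n^{1/9}$ contribute $o(1)$ to $\sum_ia_i|W_i-W_i^0|$.

Let $\mathcal R$ be the set of the other uncensored indices, and let $\Psi_i=\Psi(a_i,G_i)\ge a_i$. The ordinary strong law, applied to the tails of the expectation in (i), gives

$$\sum_{\mathcal R}W_i^0\Psi_i=o(\ln^{-4}n)\quad a.s.\tag{12}$$

It remains to show that $\sum_{\mathcal R}a_iW_i\to0$. By the Borel–Cantelli lemma, the bounds of Theorem 3 hold a.s. for all large $n$.

The indices with $W_i\le CW_i^0\ln n$ are negligible by (12). So are those with $a_iG_i\ge1$, because then $\Psi_i=a_i/G_i^2$ and (a) gives $a_iW_i\le CW_i^0\Psi_i\ln^3n$. For the remaining indices, $\Psi_i=a_i^{5/2}G_i^{-1/2}$ and

$$a_iW_i=(W_i^0\Psi_i)^{2/5}\,(\sqrt n\,G_iW_i)^{2/5}\,(nG_iW_i^3)^{1/5}.$$

By Hölder's inequality, (12), (b) and (c), their sum is $o\big((\ln n)^{-8/5+2/5+4/5}\big)=o(1)$.

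*Case (ii).* Fix $t>0$ and put $a_i=b(|Y_i|)$. By Lemma 2, the indices with $|Y_i|\le t$ or $a_i/G_i\le n^{1/9}$ are negligible. The others satisfy $\sum a_iW_i^0=o(\ln^{-4}n)$. By (d), its mirror image and the monotonicity of $b$, they contribute at most

$$o(1)+2E[b(|Y|)1_{\{|Y|>t\}}].$$

Let $t\to\infty$.

In both cases $\varphi(X,Y)$ is integrable, and $\sum_iW_i^0\varphi(X_i,Y_i)\to E\varphi(X,Y)$ a.s. This gives the convergence of $T_n(\varphi)$.

For the last statement of the theorem, choose $q'\in[1,5/2]$ with $q'<q$ and $3-q'<r$. Then $\Psi(a,g)\le a^{q'}/g^{3-q'}$, and the spare powers absorb the logarithm. ∎

### 3.4. Proof of Corollary 1

With $W_i^0$ in place of $W_i$, the numerator and the denominator are ordinary kernel averages. Bernstein's inequality on a grid gives their uniform convergence after normalization. It is therefore enough to show that

$$\frac1{h_ng_n}\sum_i|W_i-W_i^0|\,1_{\{(X_i,Y_i)\in U\}}\to0\quad a.s.,$$

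uniformly over $O(n)$ rectangles $U$ near $S\times S'$ with sides $O(h_n)$ and $O(g_n)$.

Given the responses and the schemes, the terms are independent. By (a) and $N_2$ they are uniformly $o(1/\ln n)$. Each interval of length $O(g_n)$ near $S'$ contains $O(ng_n)$ responses. By $N_3$, Lemma 2 and (11), the conditional mean of the sum is thus $O(\kappa/g_n+\sqrt{\kappa/g_n})=o(1)$. Bernstein's inequality and the Borel–Cantelli lemma give the claim.

For the mode, use $f(\theta(x)|x)-f(\theta_n(x)|x)\le2\sup_{S\times S'}|f_n-f|$. ∎

## 4. PROOF OF THEOREM 2

Two nested intervals of almost equal probability may receive counts in the wrong order. The estimator then enlarges the mass of the longer one. We add up this small bias along a chain of intervals, and use long blind intervals to transfer it to a distant set of very small probability.

### 4.1. One block

Let $F$ be uniform on $(0,1)$, let $J\to\infty$, and let $M$ divide $J$. Put

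$$\varepsilon=\ln^{-2}J,\quad\ell=\lceil\varepsilon J\rceil,\quad p=\frac1{20J},\quad n_J=80J^2\ell^2,\quad\gamma=\frac{\varepsilon p}M,\quad\zeta=\frac1{\varepsilon n_J\gamma}.$$

The $J$ *chains* are the intervals $C_j=(s_j,s_j+p]$, where $s_j=1/5+4(j-1)p$. Each chain is divided into $\ell$ *links* $(u,u+p/\ell]$. The corresponding *short link* is $(u,u+(1-1/J)p/\ell]$.

The $M$ *targets* are the intervals $(t,t']$ with $t=3/5+(l-1/2)/(5M)$, $1\le l\le M$, and $t'=t+\zeta$. Their union is $\mathcal B$. We assign $J/M$ chains to each target.

To *inspect at* $(u,v)$ means to use the blind intervals $(-\infty,u]$, $(u,v]$ and $(v,\infty)$. The scheme is drawn from the following list.

1. Inspect at the endpoints of a link or of a short link, each with probability $1/(4J\ell)$.
2. For a chain $C_j$ with target $(t,t']$, inspect at $(s_j,t)$ or at $(s_j+p,t')$, each with probability $1/(8J)$.
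3. For each target $(t,t']$, use the blind intervals $(-\infty,t]$ and $(t',\infty)$ with probability $\gamma$.
4. Share the remaining probability equally between inspections at $(2/5,3/5)$ and at $(3/5,4/5)$.

Then

$$F(\mathcal B)\asymp\frac{M^2\ln^8J}{J^3},\qquad G=\gamma\asymp\frac1{MJ\ln^2J}\ \text{ on }\mathcal B.\tag{13}$$

**Lemma 3** *There are an absolute integer $b_0$ and an absolute constant $c>0$ with the following property. If $M\le J/b_0$ and $n/n_J\to1$, then $\sum_{Y_i\in\mathcal B}W_i\ge cM/J$ with probability tending to one.*

**Proof.** We discard finitely many events whose probabilities tend to zero.

*Step 1: the likelihood.* Call a blind interval *long* if it is neither a link nor a short link. Long intervals have $F$-mass at least $1/5$. For a probability measure $P$, put $\Delta_P(A)=P(A)/F(A)-1$ if $A$ is long, and $\Delta_P(A)=0$ otherwise. Let $\|\cdot\|$ be the $L^2$ norm under the law of the observation $A$.

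For a link, let $N$ and $N'$ count the observations equal to its short link and to the link itself. Let $a\le x$ be the $P$-masses of these two intervals, multiplied by $n/(4J\ell)\sim\ell/p$.

For every $P$ we have $\sum_A\Pr(A\in\mathcal C)P(A)+\gamma P(\mathcal B)=1$. Up to a constant, the log-likelihood is therefore $\mathcal L_1+\mathcal L_2+\mathcal L_3$, where

$$\mathcal L_1=\sum_{\text{links}}(N\ln a-a+N'\ln x-x),\qquad\mathcal L_2=\sum_{\delta_i=1}\ln P(\{Y_i\})-n\gamma P(\mathcal B),$$

$$\mathcal L_3=\sum_i\ln(1+\Delta_P(A_i))-nE\Delta_P.$$

We use two published facts.

- Monotone functions with values in $[0,1]$ have $L^2$ bracketing entropy at most $C/u$ at radius $u$, under every law (van der Vaart and Wellner, 1996, Theorem 2.7.5).
- For a uniformly bounded class containing zero and having such an entropy bound, $|\sum_if(A_i)-nEf|\le O_P(1)(\sqrt n\,\|f\|^{1/2}+n^{1/3})$, uniformly in $f$ and in the law (van de Geer, 2000, Lemma 5.13).

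Since $P(A)$ is a difference of monotone functions of the endpoints of $A$, these facts apply to $\Delta_P$ and $\Delta_P^2$. Both centred sums are therefore at most $n\|\Delta_P\|^2/100+O_P(n^{1/3})$ in absolute value. Now $\ln(1+u)\le u-u^2/10$ on $[-1,4]$, and $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. Hence, uniformly in $P$,

$$-2n\|\Delta_P\|^2-O_P(n^{1/3})\le\mathcal L_3(P)\le-\frac n{20}\|\Delta_P\|^2+O_P(n^{1/3}),\tag{14}$$

the lower bound being valid when $|\Delta_P|\le1/2$.

*Step 2: a competitor.* Each summand of $\mathcal L_1$ has a unique maximizer $(a^*,x^*)$ on $0\le a\le x$. It is $(N,N')$ if $N\le N'$, and $a^*=x^*=(N+N')/2$ otherwise. Thus

$$x^*=N'+\tfrac12(N-N')_+.$$

Define $P^*$ by giving these optimal masses to the links and short links. On $\mathcal B$, give mass $1/(n\gamma)$ to each uncensored observation and nothing else.

In each chain, $\sum(N+N')$ has mean $\sim2\ell$. In each target, the number of uncensored observations has mean $n\gamma\zeta\sim\ln^2J$. By Chernoff's bound, every chain receives mass at most $4p$. Likewise, every target contains an uncensored observation and receives mass at most $2\zeta$.

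Place the balance next to each chain and each target, so that $(s_j,s_j+4p]$ and $(t,t+2\zeta]$ keep their $F$-masses. Let $P^*=F$ elsewhere. Then $P^*$ maximizes both $\mathcal L_1$ and $\mathcal L_2$, and $|\Delta_{P^*}|\le Cp$.

We have $np^2\asymp\ell^2$ and $n^{1/3}=o(\ell^2)$. Comparing $\hat P$ with $P^*$ by means of (14), we obtain

$$\mathcal L_1(P^*)-\mathcal L_1(\hat P)\le C\ell^2,\qquad\|\Delta_{\hat P}\|\le Cp,\tag{15}$$

with an absolute constant $C$.

*Step 3: the chains expand.* Evaluate $x$ at $\hat P$, and let $\Lambda\ge0$ be the contribution of a link to the difference in (15). The average of $\Lambda$ over the $J\ell$ links is $O(\ell/J)=o(1)$. For fixed $\epsilon,R>0$, compactness and uniqueness of the maximizer give

$$(x^*-x)_+\le\epsilon+C_{\epsilon,R}\,\Lambda+(N+N')1_{\{N+N'>R\}}.$$

So the average of $(x^*-x)_+$ tends to zero in probability.

The counts of any two links have bounded moments of each order and converge jointly to independent Poisson variables of mean one. The average of $x^*$ over a chain therefore converges in $L^2$ to $1+c_0$. Here $c_0=\frac12E(N-N')_+>0$, computed under the Poisson limit. Consequently,

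$$\frac1J\sum_je_j=o_P(p),\qquad\text{where } e_j=\big((1+c_0)p-\hat P(C_j)\big)_+.\tag{16}$$

*Step 4: room around the targets.* Let $D$ be the difference between the distribution functions of $\hat P$ and $F$. By (15) and item 4 of the scheme, $D=O(p)$ at $2/5$, $3/5$ and $4/5$. In particular, $(2/5,3/5]$ and $(4/5,\infty)$ have $\hat P$-mass at least $1/6$. By (15) and item 2, the sum of $D^2$ over the endpoints of the targets is at most $CMp^2$.

Each component of $(3/5,4/5]\setminus\mathcal B$ has length at least $1/(11M)$. Hence at most $CM^3p^2$ components have zero $\hat P$-mass. For $b_0$ large, this number is at most $M/4$. At least half of the targets are then *good*, meaning that both adjacent components have positive $\hat P$-mass. The function $d$ of (1) is constant on these components, so it equals $n$ there.

*Step 5: the targets expand.* Let $(t,t']$ be a good target. Put $w=\hat P((t,t'])$ and $z=\hat P((t',\infty))$. For each of its chains put

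$$f_j=t-s_j,\qquad y_j=\hat P((s_j,t]),\qquad y_j'=\hat P((s_j+p,t'])=y_j-\hat P(C_j)+w.$$

Among the observations arising from item 2, let $U_j,U_j',V,V'$ count the intervals $(s_j,t]$, $(s_j+p,t']$, $(t,\infty)$ and $(t',\infty)$. By Chernoff's bound, at most $2n\gamma$ observations arise from item 3 for each target.

At an unobserved point of the target we have $d\le n$. Compare this value with the values of $d$ on the two adjacent components, and add the two inequalities:

$$\sum_j\Big(\frac{U_j'}{y_j'}-\frac{U_j}{y_j}\Big)\le\frac{V'}z-\frac V{z+w}+12n\gamma.\tag{17}$$

Let $\bar n=n/(8J)$. We have $\bar np^2/\ln n\to\infty$ and $\zeta=o(p)$. Bernstein's inequality gives, uniformly over chains and targets,

$$U_j=\bar n(f_j+o(p)),\qquad U_j'=\bar n(f_j-p+o(p)),\qquad V,V'=\frac JM\bar n(1-t+o(p)).$$

The right side of (17) is thus at most $(J/M)\bar n(36w+o(p))$. For the left side, use $1/5\le f_j\le1$ and $1/6\le y_j,y_j'\le1$:

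$$\frac{f_j-p}{y_j'}-\frac{f_j}{y_j}=\frac{f_j(\hat P(C_j)-p-w)-p(y_j-f_j)}{y_jy_j'}\ge\frac{c_0p}5-36\big(e_j+w+p|y_j-f_j|\big).$$

Therefore

$$72w\ge\frac{c_0p}5-\frac{36M}J\sum_j\big(e_j+p|y_j-f_j|\big)-o(p).$$

Sum this inequality over the good targets. By (15) and (16), the error terms total $o_P(Mp)$. Hence $\hat P(\mathcal B)\ge cM/J$.

Finally, no blind interval cuts a target, and each target contains an uncensored observation. Moving any other mass in a target to such an observation would increase the likelihood. So $\hat P(\mathcal B)=\sum_{Y_i\in\mathcal B}W_i$. ∎

### 4.2. Combining the blocks

Let $I_k=(2^{-k},2^{1-k}]$ for $k\ge1$. Each subject selects $I_k$ with probability $2^{-k}$, and the two half-lines outside $I_k$ are then blind. Inside $I_k$ we use the scheme of Section 4.1, with parameters $J_k$ and $M_k$, rescaled and restricted to $I_k$. With a small conditional probability $\epsilon_k\in(0,1/2)$ we instead leave all of $I_k$ observable.

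This scheme has at most four endpoints and satisfies $H_2-H_3$ with $m=5$. Denote the union of the rescaled targets by $\mathcal B_k$.

Every observed set lies in $I_k$, contains it, or misses it. The likelihood therefore factorizes, and $\hat P(\cdot|I_k)$ is Turnbull's estimator for the observations lying in $I_k$. If there are $n'$ of these, integrating (1) over $I_k$ against $\hat P$ gives $\hat P(I_k)\ge n'/n$.

Take $n_k=4^kn_{J_k}$, so that $n'/n_{J_k}\to1$ in probability as $J_k\to\infty$. Choose $J_k$ large enough, and then $\epsilon_k\le2^{-k}/n_k$. By Lemma 3, the sample of size $n_k$ satisfies

$$\sum_{Y_i\in\mathcal B_k}W_i\ge\frac{cM_k}{2\cdot4^kJ_k}$$

with probability at least $1-2^{1-k}$. Put $a_k=k4^kJ_k/M_k$. By the Borel–Cantelli lemma, $T_{n_k}(\varphi)\to\infty$ a.s. for every $\varphi\ge0$ such that $\varphi\ge a_k$ on each $\mathcal B_k$. We remain free to enlarge the $J_k$.

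*Proof of (i).* Let $\varphi=\sum_ka_k1_{\mathcal B_k}$. By (13), the $k$th term of $E[\varphi^q/G^r]$ is at most

$$C_{k,q,r}\,(\ln J_k)^{8+2r}\,J_k^{q+r-3}M_k^{2+r-q}.$$

If $r<3-q$, take $M_k=1$. If $r<1/2$, take $M_k=J_k/b_0$, which turns the power of $J_k$ into $2r-1$. In both cases the power is negative, so the series converges when the $J_k$ grow fast enough.

*Proof of (ii).* Take $M_k=J_k/b_0$, so that $a_k$ does not depend on $J_k$. Let $\xi$ have the prescribed distribution. By (13) we may require $F(\mathcal B_k)\le2^{-k-1}P(\xi>a_k)$. Then $\sum_{l\ge k}F(\mathcal B_l)<P(\xi>a_k)$.

Rearranging intervals, construct a uniform variable $V(Y)$ with $V\le\sum_{l\ge k}F(\mathcal B_l)$ on $\mathcal B_k$. Let $\varphi(Y)$ be the quantile of order $1-V(Y)$ of $\xi$. It has the prescribed distribution and is at least $a_k$ on $\mathcal B_k$. ∎

## 5. REFERENCES

Benchoulak, H., Boukeloua, M., Messaci, F. Strong consistency of a conditional mode estimator in the presence of doubly censored data.

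Chang, M. N., Yang, G. L. (1987). Strong consistency of a nonparametric estimator of the survival function with doubly censored data. *The Annals of Statistics.* 15:1536–1547.

De Giorgi, E. (1957). Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Memorie della Accademia delle Scienze di Torino* (3). 3:25–43.

Gentleman, R., Geyer, C. J. (1994). Maximum likelihood for interval censored data: consistency and computation. *Biometrika.* 81:618–623.

Gu, M. G., Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *The Annals of Statistics.* 21:611–624.

Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. *Statistica Sinica.* 9:501–519.

Jammalamadaka, S. R., Mangalam, V. (2003). Nonparametric estimation for middle-censored data. *Journal of Nonparametric Statistics.* 15:253–265.

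Schick, A., Yu, Q. (2000). Consistency of the GMLE with mixed case interval-censored data. *Scandinavian Journal of Statistics.* 27:45–55.

Stute, W. (1993). Consistent estimation under random censorship when covariables are present. *Journal of Multivariate Analysis.* 45:89–103.

Stute, W., Wang, J.-L. (1993). The strong law under random censorship. *The Annals of Statistics.* 21:1591–1607.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society B.* 38:290–295.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
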